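\documentclass[a4paper]{llncs}
\usepackage{amsmath,amssymb}

\begin{document}

\title{On the Complexity of Associative and Commutative Unification with Few Repeated Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
This paper studies unification with free, associative, commutative, and associative-commutative functions when only $k$ variables are repeated and arbitrarily many others occur once. It is shown that unifiability of terms of size $n$ can be decided in $n^{O(k)}$ time, for any mixture of such functions, if no variable occurs more than twice. In contrast, a single repeated variable with three occurrences makes associative unification and associative-commutative matching NP-hard, provided that one more non-constant function symbol is available. With only free and commutative functions, three occurrences per variable leave the problem polynomial for fixed $k$, but the degree of the polynomial is exponential in $k$, and this is unavoidable under the Exponential Time Hypothesis. These results classify every fixed pattern of repetitions as polynomial or NP-hard, except when the signature consists of constants and just one associative or associative-commutative symbol.
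\end{abstract}

\section{Introduction}

\emph{Unification} asks whether two terms can be made equal by substituting terms for their variables, and \emph{matching} is the case where one of the terms has no variables. In theorem proving and in searching for mathematical formulas, equality is usually taken modulo the laws of some of the functions, which may be associative (A), commutative (C), or both (AC). Variables play two different roles in such applications. A variable that occurs once, called a \emph{DO-variable} (for distinct occurrence), only marks a part of a formula as irrelevant. A repeated variable requires several parts to be equal. For example, the query $\sin(x)\cdot y+\cos(x)\cdot z+w$ has four variables, but only $x$ expresses a dependency.

The complexity of these problems is well understood at the two extremes. Matching is NP-complete for each of A, C, and AC \cite{benanav87}, and Verma and Ramakrishnan showed that A and C matching remain so when each variable occurs at most twice \cite{verma92}. If all variables are DO-variables, then AC unification \cite{kapur92} and A unification \cite{akutsu13} are polynomial. Akutsu, Tamura, and Takasu \cite{akutsu13} (see also \cite{akutsu17}) studied the total number of variables as a parameter. They proved that A and AC matching are $W[1]$-hard, and that C unification is polynomial for a bounded number of variables. They also observed that A \emph{matching} is polynomial if just the number of \emph{repeated} variables is bounded \cite[Corollary~1]{akutsu13}.

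More is known when the only non-constant symbol is a single A or AC symbol. Hermann and Kolaitis solved several cases of simultaneous AC matching with two occurrences per variable by combinatorial optimization \cite{hermann99}. For word equations, in which empty values are allowed, Day, Manea, and Nowotka suggested bounding the number of repeated variables \cite{day17}. Polynomial-time algorithms are known there for one repeated variable under additional conditions on the two sides \cite{day17,manea16}. These results do not cover nested terms, in which the arguments of an associative symbol have to be unified in turn.

In this paper, we ask how much repetition can be added to DO-variables before \emph{unification} becomes hard. To our knowledge, this question has not been considered for nested terms. Let $n$ be the size of the input and $k\geq 1$ the number of repeated variables. The number of DO-variables is never restricted. We show the following:
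\begin{itemize}
\item[(i)] If no variable occurs more than twice, unification with any mixture of free, A, C, and AC symbols can be done in $n^{O(k)}$ time (Theorem~\ref{thm:twice}).
\item[(ii)] A unification and AC matching are NP-hard when $k=1$ and the repeated variable occurs three times, given a second non-constant symbol of any kind (Theorems~\ref{thm:a} and~\ref{thm:ac}).
\item[(iii)] With free and C symbols only, unification can be done in $n^{2^{O(r)}}$ time, where $r$ is the total number of occurrences of repeated variables. With a C symbol and unbounded $r$, it is NP-hard for $k=1$ (Theorems~\ref{thm:chard} and~\ref{thm:cpoly}).
\item[(iv)] Assume the Exponential Time Hypothesis (ETH). Given a C symbol, or an A or AC symbol and a second non-constant symbol, the exponent in (i) cannot be reduced to $o(k/\log k)$. Given a C symbol, the exponent in (iii) cannot be reduced to $2^{o(r)}$, even with three occurrences per variable (Theorems~\ref{thm:chard} and~\ref{thm:w1}).
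\end{itemize}
By (ii), the corollary in \cite{akutsu13} extends neither to A unification nor to AC matching unless P $=$ NP. Result (i), which is the main one, extends the algorithms for DO-variables, and (iii) extends the polynomial case of C unification in \cite{akutsu13}. The resulting dichotomy is stated as Corollary~\ref{cor:main}.

The proof of (i) uses several known ideas: Nielsen transformations of quadratic word equations \cite{diekert99}, chains of equal positions in their solutions \cite{day17}, graph matching for AC symbols \cite{benanav87,hermann99}, and the constant restrictions of Baader and Schulz \cite{baader96}. The general combination method of \cite{baader96} guesses an equivalence relation on a set of subterms whose size can be linear in $n$. The main point of our proof is that information on only $O(k)$ subterms has to be kept at any time.

\section{Unification}

We fix a finite signature $\Sigma$ containing a constant $a$. Each symbol is either free, of any arity, or a binary A, C, or AC symbol. We call both A and AC symbols \emph{associative}, and call $\Sigma$ \emph{elementary} if it consists of constants and one associative symbol.

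Terms are kept in \emph{canonical form}, in which adjacent nodes with the same associative symbol are merged. A \emph{value} is a variable-free term, where the order of the children of C and AC nodes is ignored. A substitution $\theta$ assigns values to variables, and $t\theta$ is an \emph{instance} of $t$. Terms $t_1$ and $t_2$ are \emph{unifiable} if $t_1\theta=t_2\theta$ for some $\theta$. We consider this decision problem. For a value $\alpha$, let $|\alpha|$ be its number of nodes before merging. Then $|s\theta|<|t\theta|$ whenever $s$ is a proper subterm of $t$.

For an associative symbol $f$, the \emph{$f$-factors} of a term are its children if its root is $f$, and the term itself otherwise. The $f$-factors of a value are called its \emph{atoms} when $f$ is understood. Two values are equal iff they have the same sequence of atoms (for A) or the same multiset of atoms (for AC). We often write $f$ as a product or a sum.

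Replacing all occurrences of a constant by a fixed value preserves equalities between values. So does replacing all maximal subterms with a given associative root by $a$. Hence adding new constants or a new A symbol to $\Sigma$ does not affect unifiability.

A \emph{DO-variable} occurs once in $t_1$ and $t_2$ together. We write it as a \emph{wildcard} $*$, so different occurrences of $*$ are always different variables. The other $k$ variables are \emph{named}, and they remain named even if an algorithm deletes some of their occurrences. A term without named variables is \emph{plain}.

\begin{example}\label{ex:shift}
Let $\cdot$ be an A symbol, $g$ a free symbol, and $b\neq a$ a constant. The terms $g(*\cdot a)\cdot x$ and $x\cdot g(b\cdot *)$ are unifiable, with $x$ any power of $g(b\cdot a)$. The terms $g(*\cdot a)\cdot x$ and $x\cdot g(*\cdot b)$ are not, because all atoms of the common instance would have to be equal.
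\end{example}

The following combines the algorithms of \cite{akutsu13,benanav87,kapur92}. A proof for mixed signatures is included in Appendix A1.

\begin{proposition}\label{prop:plain}
Unifiability of two plain terms can be decided in polynomial time.
\end{proposition}

The hardness proofs need ordered pairs. Suppose first that $\Sigma$ has an associative symbol $\cdot$ and another non-constant symbol $h$. We let
\[
g(t)=h(t,a,\ldots,a),\qquad \langle s,t\rangle=g(g(s))\cdot g(g(t)\cdot a).
\]
Whatever the kind of $h$, the map $g$ is injective on values and its images are atoms for $\cdot$. Pairing is injective too, because $g(s)$ and $g(t)\cdot a$ always have different roots. If $\Sigma$ has a C symbol $c$, we can instead let
\[
\langle s,t\rangle=c(c(s,a),c(t,c(a,a))).
\]
If $\langle s,t\rangle=\langle s',t'\rangle$ holds with the two outer arguments exchanged, then $s=s'=c(a,a)$ and $t=t'=a$. Hence this pairing is also injective.

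Tuples are nested pairs. They have linear size and contain each entry once. Therefore a list of equations can be written as one equation without changing the number of occurrences of any variable, and variable-free right-hand sides stay variable-free. Positive integers are encoded by the distinct values $[1]=a$ and $[i+1]=\langle [i],a\rangle$.

The main algorithm reduces unification to systems with one associative symbol $f$ at the top. Let $\#_1,\ldots,\#_L$ be new constants, called \emph{markers}. Each named variable has a \emph{level} $\lambda\in\{0,\ldots,L\}$, which \emph{forbids} $\#_1,\ldots,\#_\lambda$. A value is \emph{clean} for a level if it contains no forbidden marker. A \emph{solution} of a system must satisfy its equations and give every named variable a clean value.

A \emph{letter} is a marker, or a marker-free plain term that is not a wildcard and whose root is not $f$. All instances of a letter are atoms. A \emph{flat $f$-system} is a set of equations such that every $f$-factor of every side is a letter, a wildcard, or a named variable, and every named variable occurs at most twice. Our flat systems have size $O(n)$, at most $k$ named variables, and $O(k)$ equations and markers. Note that two unifiable plain terms have a common instance containing only markers that occur in the terms, since the other markers can be replaced by $a$.

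Given a solution $\theta$ of a flat system, we form a graph as follows. Each occurrence of a factor $u$ has one vertex, called a \emph{position}, for each atom of $u\theta$. For each equation we join the positions of its two sides by a bijection that preserves atoms, and also preserves order if $f$ is an A symbol. For each variable occurring twice we join the corresponding positions of its two occurrences. The components of this graph are called \emph{strands}. All positions on a strand carry the same atom. A strand is a cycle or a path with two distinct ends, and the ends are exactly the positions that do not belong to a variable occurring twice. For the first pair in Example~\ref{ex:shift}, one strand passes through all positions.

\section{Associative Unification}

We begin by showing that the shift in Example~\ref{ex:shift}, together with one more occurrence of $x$, can force arbitrarily many terms to be equal.

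\begin{theorem}\label{thm:a}
If $\Sigma$ has an A symbol and another non-constant symbol, unification is NP-hard even if one variable occurs three times and all others occur once.
\end{theorem}
\begin{proof}
We reduce from the shortest common supersequence problem, which is NP-complete \cite{maier78}. Given nonempty strings $s_1,\ldots,s_m$ and a positive integer $l\leq\sum_i|s_i|$, it asks for a string of length $l$ that has every $s_i$ as a subsequence. We number the characters, write $s_{i,j}$ for the $j$-th character of $s_i$, and let
\begin{eqnarray*}
p_0&=&a\cdot g(*)\cdot a\cdot g(*)\cdot a\cdots g(*)\cdot a,\\
p_i&=&*\cdot g([s_{i,1}])\cdot *\cdot g([s_{i,2}])\cdot *\cdots g([s_{i,|s_i|}])\cdot *\qquad(1\leq i\leq m),
\end{eqnarray*}
where $p_0$ has $l$ factors $g(*)$. An instance $a\cdot g(\beta_1)\cdot a\cdots g(\beta_l)\cdot a$ of $p_0$ is an instance of $p_i$ iff the encoding of $s_i$ is a subsequence of $\beta_1,\ldots,\beta_l$. Any $\beta_j$ that encodes no character can be changed to one that does. Hence the supersequence exists iff $p_0,\ldots,p_m$ have a common instance.

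Now consider the equations
\[
x=g(p_0)\cdot g(p_1)\cdots g(p_m),\qquad g(*)\cdot x=x\cdot g(*).
\]
The first says that $x=g(\alpha_0)\cdots g(\alpha_m)$, where $\alpha_i$ is an instance of $p_i$. Comparing atoms, we see that the second can then be satisfied iff $\alpha_0=\cdots=\alpha_m$.
\qed
\end{proof}

Next, we solve flat systems for an A symbol $f$. We apply Nielsen transformations to whole intervals of the input, so that each intermediate system has a short description.

A \emph{block} is a nonempty interval $b_i\cdots b_j$ of letters and wildcards in a side of the given system, together with a level. It can be \emph{split} into $b_i\cdots b_l$ and $b_{l+1}\cdots b_j$ for $i\leq l<j$. If $b_l$ is a wildcard, where $i\leq l\leq j$, it can also be split into $b_i\cdots b_l$ and $b_l\cdots b_j$. Both parts keep the level. A product of instances of the parts is an instance of the block. Conversely, every division of an instance into two nonempty sequences of atoms arises from a split.

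An \emph{item} is a block or a named variable. A \emph{state} consists of a list of equations between sequences of items, and the levels of the variables. A solution of a state gives each variable a clean value and each occurrence of a block a clean instance, so that the equations hold. The initial state is the given system, with its maximal intervals of letters and wildcards as blocks of level~0.

To make a \emph{step}, let $P$ and $Q$ be the first items of the two sides of the first equation, in either order. If $Q$ is a block, we may split it and call the first part $Q$. We then apply one of the following rules.
\begin{itemize}
\item[(a)] If $P$ and $Q$ are the same variable, delete both.
\item[(b)] If $P$ and $Q$ are blocks with a common instance that is clean for both levels, delete both.
\item[(c)] If one of them is a variable $y$ and the other is $R\neq y$, raise the level of $R$ to that of $y$ if it is lower. Delete both, and replace the remaining occurrence of $y$, if any, by $R$.
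\item[(d)] If $Q$ is a variable $y$ and $P\neq y$, raise the level of $P$ to that of $y$ if it is lower. Delete $P$, and replace the other occurrence of $y$, if any, by $Py$.
\end{itemize}
Rules (c) and (d) are not allowed if the new level of a block forbids a marker written in it. Thus every block always has a clean instance. An equation with two empty sides is deleted, and a state having an equation with just one empty side is discarded.

\begin{lemma}\label{lem:a}
For an A symbol $f$, solvability of a flat $f$-system can be decided in $n^{O(k)}$ time.
\end{lemma}
\begin{proof}
We show that the system is solvable iff a state without equations is reachable.

A solution after a step gives a solution before it. This is clear for splits, (a), and (b). In (c) and (d), let $\alpha$ be the value of $R$ or $P$, respectively. If this item is a block that was not inserted anywhere, let $\alpha$ be any instance that is clean for the raised level. We give $\alpha$ to the deleted item. We give $y$ the value $\alpha$ in (c), and put $\alpha$ in front of its value in (d). The result is clean for $y$ because the level was raised.

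Conversely, take a solution of a state, and choose $P$ and $Q$ so that the value of $P$ has at most as many atoms as that of $Q$. If the numbers are equal, one of (a), (b), and (c) applies. If $Q$ is a longer block, we split it after the value of $P$ and apply (b) or (c). If $Q$ is a longer variable, we apply (d) and remove the value of $P$ from the front of its value. In each case the new state has a solution with fewer atoms in its sides. Hence a state without equations is eventually reached.

No step makes a variable occur more than twice or increases the number of items, which is $O(k)$ initially. Each item has $O(n^2k)$ possible descriptions, so there are $n^{O(k)}$ states. The condition in (b) holds iff the blocks are unifiable and neither contains a marker forbidden by either level. By Proposition~\ref{prop:plain}, the successors of a state can therefore be listed in polynomial time, and a graph search completes the proof.
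\qed
\end{proof}

\section{Commutative Unification}

A C symbol provides no shift. However, the equations $x_{i-1}=c(x_i,x_i)$ for $i=1,\ldots,j$ force $2^j$ subterms of $x_0$ to be equal. This leads to the following theorem, which is proved in Appendix A2.

\begin{theorem}\label{thm:chard}
Suppose that $\Sigma$ has a C symbol. Then unification is NP-hard for $k=1$, when the number of occurrences is unrestricted. Under ETH, it cannot be done in $F(k)\,n^{2^{o(k)}}$ time for any computable $F$, even if every variable occurs at most three times.
\end{theorem}

Next, we show that such doubling is the worst case when $\Sigma$ has only free and C symbols. Following Martelli and Montanari \cite{martelli82}, a \emph{multi-equation} is a set of subterm occurrences, its \emph{members}, that must all receive the same value. A state is a set of multi-equations whose members are pairwise disjoint in the input. Starting from $\{\{t_1,t_2\}\}$, we use the following rules and delete empty multi-equations.
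\begin{itemize}
\item[(a)] Delete a member that is a variable with no other occurrence in the state.
\item[(b)] If two occurrences of a variable are both members, merge their multi-equations if these differ, and delete one of the occurrences.
\item[(c)] If no member of a multi-equation is a variable, fail unless all members have the same root symbol. If it is a C symbol, choose an order of the children of each member. Replace the multi-equation by those formed by the first children, the second children, and so on.
\end{itemize}

\begin{theorem}\label{thm:cpoly}
If $\Sigma$ has only free and C symbols, unification can be done in $n^{O(r2^r)}$ time, where $r\geq 2$ is the total number of occurrences of repeated variables.
\end{theorem}
\begin{proof}
A state to which a rule applies is solvable iff some outcome of that rule is solvable, and every rule decreases the total size of the members. Suppose that no rule applies to a nonempty state. Then every multi-equation has a variable member that also occurs as a proper subterm of some member. Such a state is unsolvable, since otherwise no multi-equation could have a value of maximum size. Thus the terms are unifiable iff the empty state is reachable.

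Only (b) can increase the maximum number of members of a multi-equation. It at most doubles this number and is used at most $r$ times. Hence there are never more than $w=2^{r+1}$ members.

We first decide all multi-equations with at most $w$ plain members by dynamic programming, using (a) and (c). There are $n^{O(w)}$ of them, each has at most $2^w$ outcomes under (c), and the multi-equations in an outcome share no variables. During the search, a multi-equation with only plain members is looked up at once, and is deleted or causes failure. At most $r$ other multi-equations remain in a state, so the search visits $n^{O(rw)}$ states.
\qed
\end{proof}

\section{Associative-Commutative Unification}

For an AC symbol, three occurrences are enough for hardness even if one term is variable-free.

\begin{theorem}\label{thm:ac}
If $\Sigma$ has an AC symbol and another non-constant symbol, matching is NP-hard even if one variable occurs three times and all others occur once.
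\end{theorem}
\begin{proof}
We reduce from exact cover by 3-sets, which is NP-complete \cite{garey79}. Given distinct 3-element subsets $S_1,\ldots,S_m$ of $\{1,\ldots,3q\}$, it asks whether some of them partition this set. We may assume $m>q$.

Let $\alpha_j$ be the $3q$-tuple whose $i$-th entry is $[1]$ if $i\in S_j$ and $[2]$ otherwise. Let $p_i$ be the $3q$-tuple with $[1]$ in the $i$-th entry and wildcards elsewhere. The $\alpha_j$ are distinct, and $\alpha_j$ is an instance of $p_i$ iff $i\in S_j$. Consider
\[
x+x+x+\sum_{i=1}^{3q}g(p_i)~=~\sum_{j=1}^{m}\bigl(g(\alpha_j)+g(\alpha_j)+g(\alpha_j)\bigr).
\]
In a solution, each atom $g(\alpha_j)$ occurs in $x$ at most once. If it occurs, no $p_i$ takes the value $\alpha_j$. Otherwise three of the $p_i$ do, and these must be the ones with $i\in S_j$. The sets of the latter kind thus form an exact cover. Conversely, given an exact cover, we give $p_i$ the value of the set covering $i$, and let $x$ be the sum of $g(\alpha_j)$ over the $m-q>0$ unused sets.
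\qed
\end{proof}

With two occurrences, atoms are grouped in pairs rather than triples, and graph matching applies.

\begin{lemma}\label{lem:ac}
For an AC symbol $f$, solvability of a flat $f$-system can be decided in $n^{O(k)}$ time.
\end{lemma}
\begin{proof}
We ignore named variables that do not occur, and add $x=*$ for each $x$ that occurs once. A \emph{terminal} is an occurrence of a letter or wildcard as a factor. A \emph{route} is a sequence $u_0,v_0,\ldots,u_j,v_j$ of occurrences of factors, with repetitions allowed, such that:
\begin{itemize}
\item $u_i$ and $v_i$ lie on opposite sides of an equation, for $0\leq i\leq j$;
\item $v_{i-1}$ and $u_i$ are the two occurrences of a named variable, for $1\leq i\leq j$;
\item either $u_0$ and $v_j$ are terminals, called the \emph{ends}, or they are the two occurrences of a named variable and the route has no ends.
\end{itemize}
A route is \emph{admissible} if some atom is an instance of all its ends and is clean for all its variables. A route without ends is always admissible. A route with ends is admissible iff they are unifiable and no variable on the route forbids a marker that is an end.

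We claim that the system is solvable iff there is a finite multiset $\mathcal R$ of admissible routes in which
\begin{itemize}
\item[(1)] every letter is an end exactly once,
\item[(2)] every wildcard terminal is an end at least once, and
\item[(3)] every named variable is visited.
\end{itemize}
The strands of a solution give such a multiset. Conversely, choose an atom witnessing the admissibility of each route. Give one copy of it to each end, and one to a variable for each passage between its occurrences. All values are then nonempty and clean, and each letter receives one of its instances. The equations hold because every pair $u_i,v_i$ contributes the same atom to both sides.

At most $k$ routes of $\mathcal R$ suffice for (3). Assign every variable to one of them that visits it. We enumerate the $n^{O(k)}$ possibilities for their ends and for this assignment, rejecting those that use a letter as an end twice. Whether there is an admissible route with given ends (or none) that visits a given set of variables can be tested in $2^k poly(n)$ time. For this, we search over pairs consisting of the current occurrence and the set of variables visited so far.

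Fix a possibility that passes these tests, and let $V$ be the set of terminals not yet used as ends. Join two distinct elements of $V$ by an edge if they are the ends of an admissible route. Call $v\in V$ \emph{optional} if an admissible route leads from $v$ to some wildcard terminal, possibly outside $V$ or equal to $v$. We show that the chosen routes extend to a multiset satisfying (1) and (2) iff this graph has a matching that covers all non-optional vertices.

Given such a matching, add one route for each of its edges and one route to a wildcard for each uncovered vertex. Conversely, given an extension, select for each $v\in V$ one end at $v$ of an added route. The routes with two selected ends form a matching. Every unselected end of an added route is at a wildcard by (1), so all uncovered vertices are optional.

Finally, give each edge a weight equal to its number of non-optional endpoints. The required matching exists iff the maximum weight of a matching equals the number of non-optional vertices. This can be tested in polynomial time \cite{edmonds65}.
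\qed
\end{proof}

\section{Unification with Two Occurrences per Variable}

We now let $\Sigma$ be arbitrary and assume that every variable occurs at most twice. The two occurrences of a variable may lie at different depths and below different symbols, and there may be $\Theta(n)$ associative nodes above them. We descend through these nodes and set an equation aside only when a named variable appears at its top. Subterms of such an equation that contain further named variables are then exchanged for markers, and levels take the place of the occur check.

We add a new A symbol $e$, which does not occur in the input. The \emph{sort} of a non-variable term is its root symbol if this is associative, and $e$ otherwise. We guess a sort, that is, an associative symbol, for each named variable. A substitution is \emph{well-sorted} if it gives each named variable a value of the guessed sort.

A \emph{configuration} consists of the following:
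\begin{itemize}
\item a set of \emph{pending} equations between subterms of the input;
\item a set of \emph{retained} equations, each having a sort $f$ and two sides that are lists of factors, read as $f$-products, where each factor is an input subterm or a marker;
\item the number $L$ of markers, and the levels of the named variables.
\end{itemize}
The input subterms used as pending sides and as factors will always be pairwise disjoint. A solution gives clean values to all $k$ named variables, including any that no longer occur. Initially, $t_1=t_2$ is pending, no equation is retained, and $L=0$. A pending equation with a wildcard as one side is always dropped at once.

An occurrence of a named variable is \emph{exposed} if it is a factor of a retained equation of the same sort as the variable. Otherwise it is \emph{hidden}. A \emph{hidden factor} is a factor of a retained equation that is or contains a hidden occurrence. A configuration is \emph{final} if it has no pending equation and no hidden factor.

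If there is a pending equation, we pick one, say $s=t$. If the sorts of $s$ and $t$ differ, the configuration has no successor. Otherwise let $f$ be their sort, and apply the appropriate one of the first two rules below. The third rule is used when nothing is pending.

\begin{description}
\item[Retain.] If some $f$-factor of $s$ or $t$ is a named variable of sort $f$, turn $s=t$ into a retained equation of sort $f$ between the lists of $f$-factors.

\item[Decompose.] Otherwise neither $s$ nor $t$ is a variable. Choose a set $\Pi$ of disjoint pairs, each consisting of a child of $s$ and a child of $t$, not both plain. Form plain terms $s^\circ$ and $t^\circ$ by replacing both members of each pair by one temporary constant, and each remaining non-plain child by a temporary constant. These constants are new, and distinct for different pairs and remaining children. If $s^\circ$ and $t^\circ$ are unifiable, replace $s=t$ by the pending equations $u=v$ for $(u,v)\in\Pi$.

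\item[Extract.] Choose a hidden factor $u$. Optionally choose a second factor $v$ that is hidden or is a letter other than a marker. Increase $L$ by one, and set the level of every variable with a hidden occurrence to $L$. Then replace $u$ by $\#_L$. If $v$ was chosen, replace it by $\#_L$ too and make $u=v$ pending.
\end{description}

No rule hides or removes an exposed occurrence. Hence the following invariant holds in all reachable configurations:
\begin{equation}\label{eq:inv}
\text{every variable with a hidden occurrence has level } L.
\end{equation}
The next lemma is proved in Appendix A3. Its key step is to extract a hidden factor with a largest value. The strand starting at this factor cannot enter a variable that has a hidden occurrence, so a marker can be written along the strand without disturbing anything else.

\begin{lemma}\label{lem:rules}
Let $K$ be a reachable configuration.
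\begin{itemize}
\item[(a)] If a successor of $K$ has a solution, then so does $K$.
\item[(b)] If $K$ is not final and has a well-sorted solution, then some successor of $K$ has a well-sorted solution.
\end{itemize}
\end{lemma}

In a final configuration, the retained equations of each sort $f$ form a flat $f$-system, and different sorts share no variables. We thus obtain the following procedure, where step (\dag) uses Lemmas~\ref{lem:a} and~\ref{lem:ac}.

\begin{tabbing}
\quad \= \quad \= \quad \= \quad \= \quad \= \kill
\> Procedure $TwiceUnify(t_1,t_2)$\\
\> \> {\bf for all} assignments of sorts to the named variables {\bf do}\\
\> \> \> Find all configurations reachable from the initial one;\\
\> \> \> {\bf for all} final configurations $K$ among them {\bf do}\\
\> \> \> \> {\bf if} all flat systems of $K$ are solvable {\bf then return} true; \quad (\dag)\\
\> \> {\bf return} false.
\end{tabbing}

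\begin{theorem}\label{thm:twice}
For any signature of free, A, C, and AC symbols, unification can be done in $n^{O(k)}$ time if $k\geq1$ variables occur twice and all others occur once.
\end{theorem}
\begin{proof}
If the procedure returns true, the terms are unifiable by Lemma~\ref{lem:rules}(a). Conversely, a unifier is well-sorted for some assignment of sorts. Every rule lexicographically decreases the triple consisting of the number of hidden occurrences, the number of hidden factors, and the total size of the pending equations. Hence Lemma~\ref{lem:rules}(b) leads to a solvable final configuration.

To bound the time, we count the reachable configurations. There are at most $2k$ pending equations, since each contains an occurrence of a named variable. Along any sequence of rules, Retain is used at most $2k$ times, since each use exposes an occurrence.

Each use of Extract removes a hidden factor, and such factors are created only by Retain. For an input node $w$, let $d(w)$ be its number of non-plain children. The non-plain nodes form a forest with $2k$ leaves, so
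\[
\sum_w\max(d(w)-1,0)\leq 2k.
\]
Each of the at most $4k$ retained sides $w$ either becomes a single factor, or is broken into its children and yields $d(w)$ non-plain factors. A node is broken into its children at most once along the sequence. Therefore at most $4k+2k$ hidden factors are ever created, and $L\leq 6k$.

It follows that a configuration is described by $O(k)$ input nodes, the places of at most $12k$ marker occurrences, and $k$ levels. There are thus $n^{O(k)}$ configurations. Since $|\Pi|\leq2k$, the successors of each can be listed in $n^{O(k)}$ time by Proposition~\ref{prop:plain}. The number of assignments of sorts and the time for (\dag) are also $n^{O(k)}$.
\qed
\end{proof}

The exponent is optimal up to a logarithmic factor under ETH, as shown in Appendix A4.

\begin{theorem}\label{thm:w1}
Suppose that $\Sigma$ is not elementary and has a symbol that is not free. Then matching with at most two occurrences per variable is $W[1]$-hard with respect to $k$. Under ETH, it cannot be done in $F(k)\,n^{o(k/\log k)}$ time for any computable $F$.
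\end{theorem}

Theorems~\ref{thm:a}, \ref{thm:cpoly}, \ref{thm:ac}, and~\ref{thm:twice} together give the following classification.

\begin{corollary}\label{cor:main}
Fix a non-elementary signature $\Sigma$ and integers $r_1,\ldots,r_k\geq2$. Consider unification where the variable $x_i$ occurs at most $r_i$ times for $i=1,\ldots,k$, and all other variables occur once. This problem is NP-hard if $\Sigma$ has an A or AC symbol and some $r_i$ is at least $3$. In all other cases it can be solved in polynomial time.
\end{corollary}

Theorem~\ref{thm:twice} also holds for elementary signatures. We do not classify these signatures when some $r_i\geq3$, since the proofs of Theorems~\ref{thm:a} and~\ref{thm:ac} need nesting.

\newpage

\section*{Appendix}

\subsection*{A1. Proof of Proposition~\ref{prop:plain}}

We process all pairs $(s,t)$ of subterms bottom-up. Disjoint subterms share no variables, so their instances can be chosen independently. If $s$ or $t$ is a wildcard, the pair is unifiable. Otherwise the roots must agree. For a free root we compare the children in order, and for a C root we try both orders.

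For an A root, regard a list of $p$ children as an automaton with states $0,\ldots,p$. It has a transition from $i-1$ to $i$ labeled by the $i$-th child and, if this child is a wildcard, a loop at $i$ labeled $*$. A transition reads any atom that is an instance of its label. Two transitions can read the same atom iff their labels are unifiable. Thus it suffices to test whether the pair of last states is reachable from $(0,0)$ in the product automaton.

For an AC root, suppose first that both terms have a wildcard child. Take one instance of every non-wildcard child of either term, and one copy of $a$ for every wildcard child. Their sum is a common instance. Otherwise, say $t$ has $q$ children and none is a wildcard, while $s$ has $p$ wildcard children and $p'$ others. The terms are unifiable iff the latter $p'$ children can be unified with distinct children of $t$, and either $p=0$ and $q=p'$, or $p>0$ and $q\geq p+p'$. This is a bipartite matching problem.
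\qed

\subsection*{A2. Proof of Theorem~\ref{thm:chard}}

Let $c$ be a C symbol, and build tuples from $c$. For a power of two $M$, let $T(s_1,\ldots,s_M)$ be the complete binary tree of $c$-nodes with $s_1,\ldots,s_M$ at its leaves. Exchanging children can move any leaf to the first place. Hence, for values $\alpha,\alpha_1,\ldots,\alpha_M$,
\begin{equation}\label{eq:tree}
T(\alpha,*,\ldots,*)=T(\alpha_1,\ldots,\alpha_M)\text{ is solvable iff }\alpha\in\{\alpha_1,\ldots,\alpha_M\}.
\end{equation}

First we show how plain terms can express choices. Let $\Lambda_1,\ldots,\Lambda_m$ be lists, each of $2^d$ plain terms with root $c$. Let $M=2^j$ be the least power of two greater than $m$. For a list $\Lambda$ with one entry, let $P(\Lambda)$ be that entry. For a list with halves $\Lambda'$ and $\Lambda''$, let
\[
P(\Lambda)=c\bigl(T(P(\Lambda'),*,\ldots,*),\,T(P(\Lambda''),*,\ldots,*)\bigr).
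\]
Also let $Q_0=*$ and $Q_{i+1}=c(T(Q_i,a,\ldots,a),*)$. These terms have size polynomial in the total size of the lists.

We claim that $Q_d,P(\Lambda_1),\ldots,P(\Lambda_m)$ have a common instance iff one entry can be chosen from each list so that the chosen entries have a common instance. We use induction on $d$, the case $d=0$ being trivial.

For $d>0$, a common instance has the form $c(T(\beta,a,\ldots,a),\gamma)$, where $\beta$ is an instance of $Q_{d-1}$. By (\ref{eq:tree}), each $\Lambda_i$ has a half $\Lambda_i'$ such that $\beta$ or $a$ is an instance of $P(\Lambda_i')$. It must be $\beta$, since $P(\Lambda_i')$ has root $c$. The induction hypothesis now gives the entries.

Conversely, let $\Lambda_i'$ be the half containing the chosen entry and $\Lambda_i''$ the other half. By induction, $Q_{d-1}$ and all $P(\Lambda_i')$ have a common instance $\beta$. Let $\gamma_i$ be any instance of $P(\Lambda_i'')$. By (\ref{eq:tree}),
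\[
c\bigl(T(\beta,a,\ldots,a),\,T(\gamma_1,\ldots,\gamma_m,a,\ldots,a)\bigr)
\]
is the required common instance. This proves the claim.

Now let $G$ be a graph with numbered vertices and at least one edge, and let $2\leq l\leq|V(G)|$. For each pair $1\leq i<i'\leq l$ we make a list. For each ordered pair $(u,v)$ of adjacent vertices, it contains the $l$-tuple with $[u]$ and $[v]$ in entries $i$ and $i'$, and wildcards elsewhere. We repeat entries to make the common length of the lists a power of two. A choice with a common instance exists iff $G$ has a clique of size $l$.

Apply the claim with $m=\binom l2$, and pad the resulting $m+1$ terms with wildcards to obtain $p_1,\ldots,p_M$, where $M=2^j\leq l^2$. Then
\[
T(x,\ldots,x)=T(p_1,\ldots,p_M)
\]
is solvable iff the clique exists. This proves NP-hardness for $k=1$.

The clique also exists iff the system
\[
x_0=T(p_1,\ldots,p_M),\qquad x_{i-1}=c(x_i,x_i)\quad(1\leq i\leq j)
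\]
is solvable. Here $k=j+1\leq2\log_2l+1$, and each variable occurs at most three times. An $F(k)\,n^{2^{o(k)}}$ time algorithm would decide the existence of the clique in $F'(l)\,|V(G)|^{o(l)}$ time for a computable $F'$. This is impossible under ETH \cite{chen06}.
\qed

\subsection*{A3. Proof of Lemma~\ref{lem:rules}}

Retain does not change the solutions. An equation dropped because one side is a wildcard can always be satisfied, without changing any named variable, by choosing the value of that wildcard. It remains to consider Decompose and Extract.

\paragraph{Part (a) for Decompose.}
Let $\theta$ solve the successor. Extend it to satisfy the dropped equations of $\Pi$, and extend it arbitrarily to the wildcards in unpaired non-plain children. Take a unifier of $s^\circ$ and $t^\circ$. In its values, replace each temporary constant by the value under $\theta$ of the child or pair that it represents. This assigns values to the remaining wildcards of $s$ and $t$ so that $s=t$ holds. These wildcards occur nowhere else and have no levels.

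\paragraph{Part (a) for Extract.}
Let $\theta$ solve the successor, whose newest marker is $\#_L$. All named variables in $u$ and $v$ have level $L$, so their values contain no markers. If $v$ was chosen, replace all markers by $a$ in the values of the wildcards of $u$ and $v$. This preserves $u\theta=v\theta$, because $u$ and $v$ are input subterms. If $v$ was not chosen, give the wildcards of $u$ the value $a$. In both cases $\alpha=u\theta$ is marker-free.

Now replace $\#_L$ by $\alpha$ in all values and equations. The equations of $K$ then hold. All values are clean, because $\alpha$ has no markers and the levels in $K$ are at most those in the successor.

\medskip
For part (b), let $\theta$ be a well-sorted solution of $K$. Every term $w$ other than a wildcard has the same sort as $w\theta$, so the two sides of a pending equation have the same sort. We also use the following fact: if an $f$-factor $w$ is neither a wildcard nor a named variable of sort $f$, then $w\theta$ is a single atom for $f$.

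\paragraph{Part (b) for Decompose.}
The roots of $s$ and $t$ agree. If the root is free or a C symbol, pair off all children according to the equality $s\theta=t\theta$, and let $\Pi$ consist of the pairs with a non-plain member. Then $s^\circ\theta=t^\circ\theta$.

If the root is associative, it is $f$, and each non-wildcard child has a single atom as its value. Take a bijection between the atoms of the two sides that witnesses $s\theta=t\theta$. Let $\Pi$ consist of the pairs of non-wildcard children that correspond under this bijection and are not both plain. Every remaining non-plain child corresponds to an atom in the value of a wildcard child on the other side. Changing that atom to the temporary constant of the child gives a unifier of $s^\circ$ and $t^\circ$.

In both cases the rule applies, and the original $\theta$ solves the successor.

\paragraph{Part (b) for Extract.}
Choose a hidden factor $u$ maximizing $|u\theta|$. In case of a tie, prefer one in an equation whose sort is not $e$. Let $f$ be the sort of its equation. Form the strands of the retained equations of sort $f$ as in Section~2, joining the two occurrences of a variable only when both are exposed. Since $u\theta$ is an atom, $u$ has one position, which is an end of a strand $S$.

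We claim that if $S$ meets an exposed occurrence of a variable $x$, then $x$ has no hidden occurrence. Otherwise, since nothing is pending, $x$ occurs in a hidden factor $w$, and
\[
|w\theta|\geq|x\theta|\geq|u\theta|.
\]
By the choice of $u$, both inequalities are equalities. Hence $w=x$ and $x\theta=u\theta$. Thus $x$ has sort $f$, but the root of its value is not $f$. Since $\theta$ is well-sorted, $f=e$. As the factor $w=x$ is hidden, its equation has a sort other than $e$. Then $w$ would have been preferred to $u$, a contradiction.

Let $v$ be the factor containing the other end of $S$. It is a different occurrence from $u$. It is not a marker, because $u$ either has a root symbol in $\Sigma$ or is a variable with a marker-free value by (\ref{eq:inv}). By the claim, $v$ is therefore a wildcard, an exposed variable with no other occurrence, a letter other than a marker, or a hidden factor. We apply Extract to $u$, and choose $v$ as the second factor exactly in the last two cases. In these cases $v\theta$ is a single atom and equals $u\theta$.

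Write the new marker in place of the atom at every position of $S$. At $u$, and at $v$ if it was chosen, this is the replacement made by the rule. Elsewhere it changes only the values of a wildcard factor and of variables without hidden occurrences. These variables occur only as factors of retained equations of sort $f$, and their occurrences are changed consistently because $S$ is a whole strand. For the same reason, the two sides of each equation are changed consistently. Hence all retained equations hold, and so does $u=v$ if it was added.

The new values are clean. No old marker was inserted, a changed variable keeps its level, which does not forbid the new marker, and a variable whose level was raised keeps its value, which is marker-free by (\ref{eq:inv}). Finally, the substitution is still well-sorted. A changed value with at least two atoms keeps its root $f$. A changed value with one atom belongs to a variable of sort $e$ and becomes a marker, whose sort is $e$.
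\qed

\subsection*{A4. Proof of Theorem~\ref{thm:w1}}

We reduce from partitioned subgraph isomorphism. The input consists of graphs $H$ and $G$ and disjoint sets $V_v\subseteq V(G)$ for $v\in V(H)$. The task is to choose one vertex from each $V_v$ so that the vertices chosen for the ends of each edge of $H$ are adjacent. With parameter $q=|E(H)|$, this problem is $W[1]$-hard, already for complete $H$ \cite{fellows09}. Under ETH it has no $F(q)\,|V(G)|^{o(q/\log q)}$ time algorithm \cite{marx10}. We may assume that $H$ has no isolated vertex, and that $G$ has an edge between $V_v$ and $V_w$ for every edge $vw$ of $H$.

The condition that a term $t$ takes one of the values $\alpha_1,\ldots,\alpha_N$ can be written as an equation in which $t$ occurs once and the right-hand side is variable-free. If $\Sigma$ has a C symbol, we use (\ref{eq:tree}), repeating values to reach a power of two. Otherwise $\Sigma$ has an associative symbol and another non-constant symbol, and we use
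\[
*\cdot g(t)\cdot *=a\cdot g(\alpha_1)\cdots g(\alpha_N)\cdot a,
\]
which works for both A and AC.

Introduce a variable $x_{v,w}$ for each ordered pair of adjacent vertices of $H$. For each vertex $v$ with neighbors $w_1,\ldots,w_d$, require
\[
\langle x_{v,w_1},\ldots,x_{v,w_d}\rangle\in\{\langle[u],\ldots,[u]\rangle \mid u\in V_v\}.
\]
For each edge $vw$, require
\[
\langle x_{v,w},x_{w,v}\rangle\in\{\langle[u],[u']\rangle \mid u\in V_v,\ u'\in V_w,\ uu'\in E(G)\}.
\]
These conditions can be satisfied iff the required choice of vertices exists. They form a matching instance of polynomial size with $k=2q$ named variables, each occurring exactly twice.
\qed

\end{document}
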